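# An Adaptive Reweighting Method with Order-Optimal Competitive Ratio for Every Spectral Risk Measure in Non-Stationary Financial Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive online portfolio selection usually aims at the portfolio that is least risky in the current round. An investor, however, is judged by the risk of the whole record of realized losses. We ask how small this risk can be kept, relative to the best fixed portfolio, when perfect news reveals each round's return distribution. For bounded returns, downside losses and an unrestricted number of assets, we answer the question for every spectral risk measure. The optimal competitive ratio lies between $\Lambda/90$ and $80\Lambda$, where $\Lambda$ is an explicit index of the spectrum. The lower bound holds with perfect news, while a reweighted gradient method attains the upper bound without news. If the spectrum has supremum $K$, exact round-by-round risk minimization has ratio $K$, and every memoryless rule has ratio at least $(1+\sqrt K)/2$. The optimal ratio is $O(\ln\ln K)$, which is tight in the worst case. Among unbounded spectra, the Wang transform admits a finite ratio and the proportional hazard transform does not.

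## 1 Introduction

Conditional value at risk (CVaR) averages the worst $\alpha$ fraction of losses. Spectral risk measures generalize it by weighting each loss according to its rank. Liang et al. [2021] use news to follow the portfolio with minimal CVaR in each trading round, with the purpose of controlling extreme losses. In this paper, we study how well that purpose can be served when the news is perfect.

An example shows that the target and the purpose can differ greatly. Let $\alpha=0.05$, and suppose that prices move only during a crisis covering 5% of the days. On each crisis day, asset #1 loses 1% for sure, while asset #2 loses 1.01% with probability 5%. Asset #1 has minimal CVaR on every day, so holding it gives zero dynamic regret. Yet the CVaR of its record is 1%, against about 0.05% for asset #2.

We therefore ask: **how close can an online investor come to the least risky record, and how does the answer depend on the risk measure?** There are three challenges. **(CH1)** *The weight of a loss depends on its final rank, which is unknown when the loss occurs.* **(CH2)** *The scale of the best achievable risk is unknown.* **(CH3)** *A portfolio must be chosen before the loss that determines its weight is observed.*

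We propose a **SP**ectral-risk **A**daptive **R**eweighting method, named **SPAR**, with one module for each challenge. The *weighting module* prices losses online (CH1), the *budget module* finds their scale (CH2), and the *portfolio module* minimizes the weighted losses (CH3).

Our contributions concern bounded returns and downside losses, with ratios taken uniformly over the number of assets. (1) We determine the optimal competitive ratio of every spectral risk measure up to universal constants. (2) We show that perfect news improves this ratio by at most a constant factor, but extends SPAR's guarantee to comparators that move arbitrarily. (3) We show that round-by-round minimization can be worse than the optimum by a doubly exponential margin, and even infinitely worse.

## 2 Related Work

One line of work sums the risks of individual rounds. Liang et al. [2021] bound the resulting dynamic regret by the path lengths of the optimal portfolio and its auxiliary threshold. Wang et al. [2024] use the Wasserstein variation of the distributions. As our example shows, such bounds do not make the record competitive. In a statistical setting, Besbes and Rieger [2026] study the related gap between pooled and conditional CVaR.

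A second line, which is closest to ours, evaluates the record itself. Cardoso and Xu [2019] obtain vanishing regret in its CVaR and spectral risk for i.i.d. strongly convex losses. Even-Dar et al. [2006] prove negative results for the Sharpe ratio and mean-variance criteria against an adversary. Chen et al. [2026] keep the empirical CVaR of an adversarial sequence below a prescribed target when a safe action exists. We are not aware of an earlier determination of the competitive ratio across spectral risk measures. Online learning with norm objectives [Even-Dar et al., 2009; Kesselheim et al., 2023] applies the norm across resources, whereas ours applies across rounds.

Several of our tools are classical. Exponential potentials and budget doubling come from online routing, packing and covering [Awerbuch et al., 1993; Buchbinder and Naor, 2009]. Approximating a concave cost by geometrically spaced lines is standard in network design [Guha et al., 2001]. Our adversary uses the halving idea of Azar et al. [1995]. What we add is the index $\Lambda$, together with a potential and a market that match it for every spectrum.

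## 3 Methodology

This section gives the setting, an overview of SPAR, and its three modules.

### 3.1 Problem Settings and Preliminaries

There are $M$ assets and $T$ rounds. Portfolios lie in the simplex $\mathcal W\subset\mathbb R^M$, and returns satisfy $\mathbf r_t\in[-1,1]^M$. Since a ratio requires nonnegative quantities, we use the downside loss
$$L_t(\mathbf w)=[-\mathbf w^\top\mathbf r_t]_+\in[0,1].$$
All our lower bounds use nonpositive returns, so they also hold without the positive part.

**Definition 3.1** (Spectral risk). *A spectrum is a nonincreasing function $\phi:(0,1]\to[0,\infty)$ with integral 1. Let $g(p)=\int_0^p\phi$ and $K=\phi(0+)\in[1,\infty]$. The risk of a bounded random variable $X\ge0$ is*
$$\rho(X)=\int_0^\infty g\big(\Pr(X>y)\big)\,dy.$$
*For $\mathbf x\in\mathbb R_+^T$, $\rho(\mathbf x)$ is the risk of a uniformly random coordinate. The realized risk of a portfolio sequence is*
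$$\mathrm{Risk}(\mathbf w)=\rho\big(L_1(\mathbf w_1),\dots,L_T(\mathbf w_T)\big).$$

The functional $\rho$ is subadditive [Acerbi, 2002]. The function $g$ is concave, and $p\le g(p)\le Kp$ for $p>0$. CVaR has $g(p)=\min\{1,p/\alpha\}$ and $K=1/\alpha$.

**Definition 3.2** (Competitive ratio). *A market is a sequence of laws $\mu_1,\dots,\mu_T$ from which the returns are drawn independently. Point masses are allowed. A news-free method sees only past returns. A method with perfect news also sees $\mu_t$ before choosing $\mathbf w_t$. Both know $T$ and may randomize. A method is $c$-competitive if, for every $M$,*
$$\mathbb E\,\mathrm{Risk}(\mathbf w)\le c\min_{\mathbf u\in\mathcal W}\mathbb E\,\mathrm{Risk}(\mathbf u)+o(1)$$
*as $T\to\infty$, uniformly over markets with $M$ assets. Its ratio is the infimum of such $c$. The optimal ratios of the two classes are denoted by $c_{\rm free}$ and $c_{\rm news}$.*

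Define
$$\sigma(s)=\int_0^1[\phi(p)-s]_+\,dp,\qquad s\ge0.$$
This function is continuous, starts at 1 and tends to 0. It is positive and strictly decreasing on $[0,K)$, and zero afterwards. Hence there are unique numbers $0=s_0<s_1<\cdots$ with $\sigma(s_k)=2^{-k}$. Since $\sigma(s)\ge1-s$, we have $s_1\ge1/2$.

**Definition 3.3** (Spectral index). *Let $\beta_k(A)=A\,\sigma(s_k)/\sigma(As_k)$, which lies in $[A,\infty]$ for $A\ge2$. The index of $\rho$ is*
$$\Lambda=\inf\Big\{A\ge2:\ \sum_{k\ge0}e^{-\beta_k(A)}\le1\Big\}\in[2,\infty].\tag{1}$$

Each term of the series is continuous and nonincreasing in $A$, and tends to zero. By monotone convergence, a finite infimum is attained. By dominated convergence, $\Lambda<\infty$ exactly when the series converges for some $A$.

**Lemma 3.1.** *Let $s\ge0$.*

*(a) For $p\in(0,1]$, $\min\{sp,\sigma(s)\}\le g(p)\le\sigma(s)+sp$. The right inequality is an equality when $s=\phi(p)$.*

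*(b) If $0\le X\le c$, then $\rho(X)\le\sigma(s)c+s\,\mathbb EX$.*

*(c) Suppose that $\boldsymbol\theta\in\mathbb R_+^T$ satisfies $\frac1T\sum_{t\in F}\theta_t\le Cg(|F|/T)$ for every set $F$ of rounds. Then $\frac1T\sum_t\theta_tx_t\le C\rho(\mathbf x)$ for every $\mathbf x\in\mathbb R_+^T$.*

*Proof.* We have $g(p)-sp=\int_0^p(\phi-s)\le\sigma(s)$, with equality for $s=\phi(p)$. If $\phi(p)\ge s$, then $g(p)\ge sp$. Otherwise, $\sigma(s)=\int_0^p[\phi-s]_+\le g(p)$. This proves (a). For (b), integrate the upper bound in (a) with $p=\Pr(X>y)$ over $y\in[0,c]$. For (c), integrate the hypothesis with $F=\{t:x_t>y\}$ over $y\ge0$. ∎

### 3.2 Overview of SPAR

Lemma 3.1(b) prices a layer of losses by a fixed charge $\sigma(s)$ on its height and a running charge $s$ on its mean. Multiplying the running charge by $A$ lowers the fixed charge to $\sigma(As)$. Roughly, Eq. (1) selects the smallest $A$ for which this saving lets an investor hedge over all the slopes $s_k$ at once.

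Assume $\Lambda<\infty$, and fix a finite parameter $S\in(0,K]$. Put
$$\bar\theta=S/\Lambda,\qquad \mathcal K=\{k:s_k<\bar\theta\},\qquad \beta_k=\beta_k(\Lambda).$$
The set $\mathcal K$ contains 0, and it is finite because $\bar\theta<K$. For $k\in\mathcal K$ we have $\Lambda s_k<K$, so $2\le\beta_k<\infty$.

SPAR keeps a budget $b$, a counter $Y$ and a load vector $\mathbf v\in\mathbb R^{\mathcal K}$. Define
$$\Phi(\mathbf v)=\sum_{k\in\mathcal K}e^{\beta_k(v_k-1)},\qquad \mathbf a(\theta)=\Big(\frac{2^k[\theta-s_k]_+}{T}\Big)_{k\in\mathcal K}.$$
Eq. (1) gives $\Phi(\mathbf 0)\le1$.

> **Algorithm 1: SPAR**
>
> Initialize $b=\bar\theta/T$, $Y=0$ and $\mathbf v=\mathbf 0$. For $t=1,\dots,T$:
>
> 1. *Portfolio module.* Choose $\mathbf w_t$ by Eq. (4) or Eq. (5). Observe $\mathbf r_t$ and $x_t=L_t(\mathbf w_t)$.
> 2. *Weighting module.* Let $\theta_t$ be the maximizer in Eq. (2) at $x=x_t$. Add $\mathbf a(\theta_t)$ to $\mathbf v$ and $\theta_tx_t/T$ to $Y$.
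> 3. *Budget module.* If $Y\ge b$, close the current epoch, double $b$, and reset $Y$ and $\mathbf v$ to zero.

### 3.3 Weighting Module

Using the state at the start of round $t$, define
$$\Psi_t(x)=\max_{0\le\theta\le\bar\theta}\big\{\theta x-Tb\,\Phi(\mathbf v+\mathbf a(\theta))\big\}.\tag{2}$$
The objective is concave in $\theta$, and strictly so because of the term $k=0$. Thus the maximizer is unique. It follows that $\Psi_t$ is convex, nondecreasing and differentiable, with $\theta_t=\Psi_t'(x_t)$.

The next lemma shows that the weights of one epoch certify a lower bound on the risk of any loss sequence.

**Lemma 3.2.** *Throughout every epoch $I$, we have $Y\le2b$ and $\Phi(\mathbf v)\le3$. Moreover, for every $\mathbf z\in\mathbb R_+^T$,*
$$\frac1T\sum_{t\in I}\theta_tz_t\le4\rho(\mathbf z).$$

*Proof.* Each round starts with $Y<b$ and adds at most $\bar\theta/T\le b$, so $Y\le2b$. Comparing $\theta_t$ with $\theta=0$ in Eq. (2) shows that $\Phi$ increases by at most $\theta_tx_t/(Tb)$. Hence $\Phi\le1+Y/b\le3$.

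It follows that $v_k\le1+(\ln3)/\beta_k\le2$, that is,
$$\frac1T\sum_{t\in I}[\theta_t-s_k]_+\le2^{1-k}.$$
This also holds for $k\notin\mathcal K$, where the left side is zero. For $F\subseteq I$ with $|F|=pT>0$, we obtain
$$\frac1T\sum_{t\in F}\theta_t\le s_kp+2^{1-k}\qquad\text{for all }k\ge0.$$

Let $s=\phi(p)$. If $\sigma(s)>0$, take the largest $k$ with $2^{-k}\ge\sigma(s)$. Then $s_k\le s$ and $2^{1-k}\le4\sigma(s)$. If $\sigma(s)=0$, then $s_k\le s$ for all $k$, and we let $k\to\infty$. In both cases the left side is at most $sp+4\sigma(s)\le4g(p)$, by Lemma 3.1(a). Now apply Lemma 3.1(c), with zero weights outside $I$. ∎

### 3.4 Budget Module

A closed epoch shows that the comparator's risk is at least a constant times the budget, up to a regret term. We next show that SPAR's own risk is $O(\Lambda)$ times the final budget, plus $\sigma(S)$. For a comparator sequence $\mathbf u_1,\dots,\mathbf u_T$, put
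$$\xi_t=\theta_t\big(L_t(\mathbf w_t)-L_t(\mathbf u_t)\big),\qquad \mathcal R=\max_I\sum_{t\in I}\xi_t,$$
where $I$ ranges over all intervals of rounds, including the empty one.

**Lemma 3.3.** *For any choice of portfolios in Step 1 and any comparator sequence,*
$$\mathrm{Risk}(\mathbf w)\le80\Lambda\,\mathrm{Risk}(\mathbf u)+\frac{20\Lambda\mathcal R+10S}{T}+\sigma(S).\tag{3}$$

*Proof.* Fix an epoch with budget $b$ and final load vector $\mathbf v$. For $k\in\mathcal K$, set
$$c_k=b\,2^k\beta_k\,e^{\beta_k(v_k-1)}.$$
Consider a round of this epoch with $\theta_t<\bar\theta$. The right derivative of the objective in Eq. (2) at $\theta_t$ is nonpositive. Since loads only increase within an epoch,
$$x_t\le\sum_{k\in\mathcal K:\ s_k\le\theta_t}c_k.$$
We can therefore write $x_t=\sum_kx_{t,k}$, where $0\le x_{t,k}\le c_k$ and $x_{t,k}=0$ unless $s_k\le\theta_t$. Set $x_{t,k}=0$ in all other rounds.

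Apply Lemma 3.1(b) with $s=\Lambda s_k$, and use $\sigma(\Lambda s_k)\,2^k\beta_k=\Lambda$. This gives
$$\rho\big((x_{t,k})_t\big)\le\Lambda b\,e^{\beta_k(v_k-1)}+\frac\Lambda T\sum_t\theta_tx_{t,k}.$$

Collect the losses of all rounds with $\theta_t=\bar\theta$, from all epochs, in one further vector. By Lemma 3.1(b) with $s=S$, its risk is at most
$$\sigma(S)+\frac\Lambda T\sum_{t:\,\theta_t=\bar\theta}\theta_tx_t.$$

Let $b^*$ be the budget of the last nonempty epoch. Subadditivity and Lemma 3.2 yield
$$\mathrm{Risk}(\mathbf w)\le\sigma(S)+\sum_{\text{epochs}}\Lambda(3b+2b)\le\sigma(S)+10\Lambda b^*.$$
If there is only one epoch, then $b^*=\bar\theta/T$. Otherwise the preceding epoch $I$ was closed, and Lemma 3.2 gives
$$\frac{b^*}2\le\frac1T\sum_{t\in I}\theta_tx_t\le4\,\mathrm{Risk}(\mathbf u)+\frac{\mathcal R}T.$$
Both cases imply Eq. (3). ∎

### 3.5 Portfolio Module

It remains to keep $\mathcal R$ small. *Without news*, SPAR runs online gradient descent [Zinkevich, 2003] and scales each step by $\theta_t$. Given a path budget $P\ge0$, it starts anywhere in $\mathcal W$ and updates
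$$\mathbf w_{t+1}=\Pi_{\mathcal W}[\mathbf w_t-\eta\theta_t\mathbf d_t],\qquad \eta=\frac1{\bar\theta}\sqrt{\frac{2+3P}{MT}}.\tag{4}$$
Here $\Pi_{\mathcal W}$ is Euclidean projection, and $\mathbf d_t=-\mathbf r_t\mathbb 1\{x_t>0\}$ is a subgradient of $L_t$ at $\mathbf w_t$.

*With news*, SPAR receives a forecast $\hat\mu_t$ of $\mu_t$ and chooses
$$\mathbf w_t\in\arg\min_{\mathbf w\in\mathcal W}\ \mathbb E_{\mathbf r\sim\hat\mu_t}\Psi_t\big([-\mathbf w^\top\mathbf r]_+\big).\tag{5}$$
This is a convex program. Unlike the risk of the current round, its objective depends on the losses already suffered.

## 4 Theoretical Analysis

We state the guarantee of SPAR and a matching lower bound.

**Theorem 4.1.** *Let $\Lambda<\infty$, and let $S\in(0,K]$ be finite.*

*(a) Under Eq. (4), for every return sequence and every comparator sequence with $\sum_{t=2}^T\|\mathbf u_t-\mathbf u_{t-1}\|_2\le P$,*
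$$\mathrm{Risk}(\mathbf w)\le80\Lambda\,\mathrm{Risk}(\mathbf u)+30S\sqrt{\frac{M(2+3P)}T}+\sigma(S).$$

*(b) Fix a market and forecasts whose total variation errors average $\delta$. Let each $\mathbf u_t$ be any function of $\mu_1,\dots,\mu_T$ and the returns before round $t$. Under Eq. (5),*
$$\mathbb E\,\mathrm{Risk}(\mathbf w)\le80\Lambda\,\mathbb E\,\mathrm{Risk}(\mathbf u)+\frac{90S}{\sqrt T}+40S\delta+\sigma(S).$$

**Theorem 4.2.** *For every spectral risk measure, including those with $\Lambda=\infty$,*
$$\Lambda/90\ \le\ c_{\rm news}\ \le\ c_{\rm free}\ \le\ 80\Lambda.$$

These theorems have three consequences.

First, a finite ratio is achievable exactly when the series in Eq. (1) converges for some $A$.

Second, perfect news does not change the order of the optimal ratio. The obstacle is uncertainty about later distributions, which remains when the current one is known.

Third, news enlarges the class of comparators that SPAR can handle. Part (b) involves neither a path length nor the number of assets. Neither part restricts how the distributions or their quantiles drift.

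### 4.1 Proof of Theorem 4.1

**(a)** Convexity, nonexpansiveness of projection and $\|\mathbf d_t\|^2\le M$ give
$$\xi_t\le\frac{\|\mathbf w_t-\mathbf u_t\|^2-\|\mathbf w_{t+1}-\mathbf u_t\|^2}{2\eta}+\frac{\eta\bar\theta^2M}2.$$
The simplex has diameter at most $\sqrt2$. Replacing $\mathbf u_t$ by $\mathbf u_{t+1}$ therefore changes a squared distance by at most $3\|\mathbf u_{t+1}-\mathbf u_t\|$. Summing over any interval gives
$$\mathcal R\le\frac{2+3P}{2\eta}+\frac{\eta\bar\theta^2MT}2=\bar\theta\sqrt{MT(2+3P)}.$$
Substitute this into Eq. (3).

**(b)** Condition on the past, and move from $\mathbf w_t$ a fraction $\epsilon\in(0,1]$ of the way towards $\mathbf u_t$. By Eq. (5), convexity of $L_t$ and monotonicity of $\Psi_t$,
$$\mathbb E_{\hat\mu_t}\Psi_t(x_t)\le\mathbb E_{\hat\mu_t}\Psi_t\big(x_t+\epsilon(L_t(\mathbf u_t)-x_t)\big).$$
Since $\Psi_t'$ is bounded, we may differentiate at $\epsilon=0$ and obtain $\mathbb E_{\hat\mu_t}\xi_t\le0$. As $|\xi_t|\le\bar\theta$, the true conditional mean of $\xi_t$ is at most $2\bar\theta\,\mathrm{TV}(\hat\mu_t,\mu_t)$.

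Let $Z_t$ be the martingale formed by summing the conditionally centered $\xi_t$. Then
$$\mathcal R\le2\max_t|Z_t|+2\bar\theta T\delta.$$
Doob's $L^2$ inequality gives $\mathbb E\max_t|Z_t|\le2\bar\theta\sqrt T$. Taking expectations in Eq. (3) completes the proof. ∎

### 4.2 Proof of Theorem 4.2

The upper bound follows from Theorem 4.1(a) with $P=0$ and $S=\min\{K,T^{1/4}\}$. The middle inequality holds because news can be ignored. A single asset with constant positive loss shows that $c_{\rm news}\ge1$. It therefore suffices to prove $c_{\rm news}\ge A/90$ whenever $16\le A<\Lambda$.

**Step 1: Many hard scales.** Let $N(B)=\#\{k:\beta_k(A)\le B\}$. If $N(B)\le e^{B/2}$ for all $B\ge A$, then
$$\sum_ke^{-\beta_k(A)}=\int_A^\infty N(B)e^{-B}\,dB\le2e^{-A/2}<1,$$
which contradicts $A<\Lambda$. So, for some $B\ge A$, more than $e^{B/2}$ indices satisfy
$$\sigma(As_k)\ge(A/B)\,2^{-k}.\tag{6}$$

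Discard $k=0$, and keep every $\lceil\log_2B\rceil$-th remaining index, starting with the first. Since $B\ge16$, at least
$$\frac{e^{B/2}-1}{\log_2B+1}\ge2^{B/2}$$
indices remain. Put $J=\lfloor B/2\rfloor$, and let $H_1$ consist of $2^J$ of them. For $k<k'$ in $H_1$,
$$\sigma(s_{k'})\le2^{-k}/B<\sigma(As_k),$$
so $s_{k'}>As_k\ge2s_k$.

**Step 2: The scales add up.** For $k\in H_1$, let $\pi_k=2^{-k}/s_k$. We have $\pi_k\le1$ because $s_k\ge1/2$. We claim that
$$\sum_{k\in H_1}As_k\min\{p,\pi_k/B\}\le4g(p)\qquad(0\le p\le1).\tag{7}$$
Each term equals $\min\{As_kp,(A/B)2^{-k}\}$, which is at most $g(p)$ by Eq. (6) and Lemma 3.1(a). The terms with $p\le\pi_k/B$ at least double from one index to the next, so they sum to at most $2g(p)$. The other terms at least halve, so they also sum to at most $2g(p)$. This proves Eq. (7).

**Step 3: The market.** There is one asset for each $k\in H_1$. For $j=1,\dots,J$, let $H_{j+1}$ be a uniformly random half of $H_j$. Put $\lambda=2^{-\max H_1}/A$, and let $U_1,\dots,U_T$ be uniform on $[0,1]$, independent of each other and of these sets.

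The market has $J$ phases of $\lfloor T/B\rfloor$ rounds each, followed by zero returns. In phase $j$,
$$r_{t,k}=\begin{cases}-\lambda2^k\,\mathbb 1\{U_t\le\pi_k\},&k\in H_j,\\-1,&k\notin H_j.\end{cases}$$
Each choice of the sets defines a market in the sense of Definition 3.2. In phase $j$, the law $\mu_t$ depends only on $H_j$.

Let $k$ be the unique element of $H_{J+1}$. By Lemma 3.1(b) with $s=s_k$, holding asset $k$ has expected realized risk at most
$$2^{-k}\lambda2^k+s_k\pi_k\lambda2^k=2\lambda.\tag{8}$$

**Step 4: The risk of any method.** For $t$ in phase $j$, define
$$\vartheta_t=1+\sum_{k\in H_j\setminus H_{j+1}}As_k\,\mathbb 1\{U_t\le\pi_k\},$$
and set $\vartheta_t=0$ after the last phase.

Let $\mathcal E$ be the event that, for every phase and every $k\in H_1$, at most $2T\pi_k/B$ rounds of that phase have $U_t\le\pi_k$. The law of large numbers gives $\Pr(\mathcal E)\to1$. Each asset is eliminated at most once. Hence, on $\mathcal E$, every set $F$ of $pT$ rounds satisfies
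$$\frac1T\sum_{t\in F}\vartheta_t\le p+\sum_{k\in H_1}As_k\min\{p,2\pi_k/B\}\le9g(p),$$
by Eq. (7). The weights are bounded independently of $T$, so Lemma 3.1(c) gives
$$9\,\mathbb E\,\mathrm{Risk}(\mathbf w)\ge\frac1T\sum_t\mathbb E\big[\vartheta_tL_t(\mathbf w_t)\big]-o(1).$$

Fix $t$ in phase $j$. Condition on $H_1,\dots,H_j$, on $U_1,\dots,U_{t-1}$, and on the method's randomness. These determine $\mathbf w_t$, even with perfect news. Each $k\in H_j$ is then eliminated with probability $1/2$, independently of $U_t$. The conditional mean of $\vartheta_tL_t(\mathbf w_t)$ is therefore at least
$$\sum_{k\notin H_j}w_{t,k}+\sum_{k\in H_j}w_{t,k}\cdot\tfrac12As_k\pi_k\lambda2^k\ \ge\ \frac{\lambda A}2,$$
where we used $s_k\pi_k2^k=1$ and $\lambda A\le1$.

Since $J/B\ge2/5$, we conclude that $\mathbb E\,\mathrm{Risk}(\mathbf w)\ge\lambda A/45-o(1)$. By Eq. (8), a $c$-competitive method has expected risk at most $2\lambda c+o(1)$ in each of these markets. Averaging over them gives $c\ge A/90$. ∎

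## 5 Case Studies

This section applies the theory analytically to three questions. **Q1:** How large is the optimal ratio for bounded spectra? **Q2:** Can it be finite for unbounded spectra? **Q3:** What is lost by treating each round separately?

### Result 1: Bounded Spectra (for Q1)

**Corollary 5.1.** *CVaR has $\Lambda=2$ at every level. Every bounded spectrum has $\Lambda\le\ln(2\log_2K+8)$. For the capped proportional hazard transform $g(p)=\min\{Kp,p^\gamma\}$ with fixed $\gamma\in(0,1)$,*
$$\Lambda=(1+o(1))(\ln\ln K)^{1-\gamma}\qquad(K\to\infty).$$
*The worst optimal ratio among spectra bounded by $K$ is $\Theta(\ln\ln K)$.*

*Proof.* For CVaR, $\sigma(s)=[1-\alpha s]_+$ and $2s_k\ge1/\alpha$ for $k\ge1$. At $A=2$, the series in Eq. (1) thus equals $e^{-2}$.

For a bounded spectrum, group the indices $k\ge1$ by the interval $[2^i,2^{i+1})$ containing $s_k$. There are at most $\log_2K+2$ groups. If $k\le k'$ lie in the same group, then $\sigma(As_k)\le2^{-k'}$, so $\beta_k(A)\ge A2^{k'-k}$. An infinite group therefore contributes zero, and a finite one contributes at most $\sum_{i\ge0}e^{-A2^i}\le2e^{-A}$. Including $k=0$, the series is at most $(2\log_2K+5)e^{-A}$. This proves the general bound.

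For the capped transform, put $q=\gamma/(1-\gamma)$. Direct calculation gives
$$\sigma(s)=\begin{cases}(1-\gamma)(\gamma/s)^q,&\gamma\le s\le\gamma K,\\(K-s)K^{-1-q},&\gamma K\le s\le K.\end{cases}$$
At least $q\log_2(K/A)-1$ indices have $s_k\in[\gamma,\gamma K/A]$, and each of them has $\beta_k(A)=A^{1/(1-\gamma)}$. Take $A=\Lambda$, which is at most $\sqrt K$ for large $K$. Eq. (1) then gives
$$\Lambda^{1/(1-\gamma)}\ge\ln\big(\tfrac q2\log_2K-1\big).\tag{9}$$

Conversely, $s^q\sigma(s)$ is nonincreasing for $s\ge\gamma$, so $\beta_k(A)\ge A^{1/(1-\gamma)}$ whenever $s_k\ge\gamma$. Only $O_\gamma(1)$ indices have $s_k<\gamma$. Terms with $s_k\ge K/2$ vanish, and at most $q\log_2K+2$ indices have $s_k<K/2$, because $\sigma(K/2)\ge K^{-q}/2$. The series is thus at most
$$O_\gamma(1)\,e^{-A}+(q\log_2K+2)\exp\big(-A^{1/(1-\gamma)}\big).$$
Together with Eq. (9), this proves the asymptotic formula.

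Finally, Eq. (9) with $\gamma=1/\ln\ln K$ gives $\Lambda\ge(1-o(1))\ln\ln K$. The last claim follows from Theorem 4.2. ∎

### Result 2: Unbounded Spectra (for Q2)

Let $G$ be the standard normal distribution function. The proportional hazard transform is $g(p)=p^\gamma$ with $0<\gamma<1$ [Wang, 1995]. The Wang transform is $g(p)=G(G^{-1}(p)+\nu)$ with $\nu>0$ [Wang, 2000]. Both have $K=\infty$.

**Corollary 5.2.** *The proportional hazard transform has $c_{\rm news}=\infty$. The Wang transform has $c_{\rm free}<\infty$.*

*Proof.* In the first case, $\sigma(s)=(1-\gamma)(\gamma/s)^{\gamma/(1-\gamma)}$ for all $s\ge\gamma$. For every $A$, the series has infinitely many equal positive terms. Hence $\Lambda=\infty$.

In the second case, $\sigma(s)=\int_s^\infty m(y)\,dy$, where $m(y)=G(-\nu^{-1}\ln y-\nu/2)$ is the measure of $\{\phi>y\}$. Put $\kappa=\nu^{-2}\ln2$. The inequality $G(-z-a)\le e^{-az}G(-z)$, valid for $z,a\ge0$, gives $m(2y)\le y^{-\kappa}m(y)$ for $y\ge1$. Thus $\sigma(2s)\le2s^{-\kappa}\sigma(s)$ for $s\ge1$, and $\beta_k(2)\ge s_k^\kappa$ for large $k$.

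Also $2^{-k}\ge m(s_k+1)$, so the Gaussian tail asymptotics give $\ln s_k=\Omega(\sqrt k)$. Hence $\beta_k(2)\ge k$ eventually. The series converges at $A=2$, and $\Lambda<\infty$. Theorem 4.2 gives both claims. ∎

### Result 3: Round-by-Round Rules (for Q3)

A method with perfect news is *memoryless* if $\mathbf w_t$ is a deterministic function of $\mu_t$ and $T$. *Exact tracking* is the memoryless rule that minimizes $\rho(L_t(\mathbf w))$ under $\mu_t$. For CVaR and nonpositive returns, it is the benchmark of Liang et al. [2021].

**Proposition 5.3.** *For every spectral risk measure, exact tracking has ratio $K$, and every memoryless rule has ratio at least $(1+\sqrt K)/2$. Both statements include $K=\infty$.*

*Proof.* For a deterministic portfolio sequence, define the pooled risk
$$\bar\rho(\mathbf w)=\int_0^1g\Big(\frac1T\sum_t\Pr\big(L_t(\mathbf w_t)>y\big)\Big)dy.$$
Each empirical exceedance frequency has variance at most $1/T$, and $|g(p)-g(p')|\le g(|p-p'|)$. Jensen's inequality gives
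$$|\mathbb E\,\mathrm{Risk}(\mathbf w)-\bar\rho(\mathbf w)|\le g(T^{-1/2})\to0.$$
We may therefore work with $\bar\rho$.

*A family of markets.* Fix $\epsilon,p\in(0,1]$ and put $R=g(\epsilon)g(p)/g(\epsilon p)$. Under a law $\mu$, let asset #1 lose $h$ for sure and asset #2 lose 1 with probability $p$. Use $\mu$ in the first $\lfloor\epsilon T\rfloor$ rounds, and zero returns afterwards. The portfolio $(x,1-x)$ has limiting risk
$$xh\,g(\epsilon)+(1-x)\,g(\epsilon p).$$

For $h<g(p)$, exact tracking chooses $x=1$. Letting $h\uparrow g(p)$ shows that its ratio is at least $R$.

For a general memoryless rule, take $h=g(p)/\sqrt R$, which is at most 1. The rule chooses the same $x$ in this market and in the market that uses $\mu$ throughout. In units of the risk of asset #1, its two risks are
$$x+(1-x)/\sqrt R\qquad\text{and}\qquad x+(1-x)\sqrt R.$$
Its two ratios against the better asset sum to $1+\max\{R,1/R\}^{1/2}$. Its competitive ratio $c$ therefore satisfies
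$$c\ge\tfrac12\big(1+\max\{R,1/R\}^{1/2}\big).\tag{10}$$

*The case $K<\infty$.* As $\epsilon,p\to0$ we have $R\to K$, which proves both lower bounds. For exact tracking and any fixed $\mathbf u$,
$$\bar\rho(\mathbf w)\le\frac KT\sum_t\mathbb EL_t(\mathbf w_t)\le\frac KT\sum_t\rho(L_t(\mathbf w_t))\le\frac KT\sum_t\rho(L_t(\mathbf u))\le K\bar\rho(\mathbf u).$$
The last step uses concavity of $g$. Hence its ratio is exactly $K$.

*The case $K=\infty$.* Suppose that some memoryless rule has finite ratio. By Eq. (10), the function $f(y)=-\ln g(e^{-y})$ satisfies $|f(y+z)-f(y)-f(z)|\le C$ for some $C$ and all $y,z\ge0$. As in Hyers [1941], telescoping shows that $\lim_n2^{-n}f(2^ny)$ exists, is additive, and is within $C$ of $f(y)$. Since $0\le f(y)\le y$, this limit equals $\gamma y$ for some $\gamma\in[0,1]$.

Thus $g(p)$ is within constant factors of $p^\gamma$. The fact that $g(0+)=0$ excludes $\gamma=0$, and $K=\infty$ excludes $\gamma=1$. The same rule then has a finite ratio for a proportional hazard transform, contradicting Corollary 5.2. ∎

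For the Wang transform, in particular, every memoryless rule has infinite ratio despite perfect news, while SPAR has finite ratio without news.

## 6 Conclusions and Future Work

We have determined, up to universal constants, the optimal competitive ratio for the realized downside risk under every spectral risk measure. Remembering past losses can improve this ratio without bound, whereas knowing the current return distribution improves it by at most a constant factor. Our constants are not optimized, and we have not evaluated SPAR on market data. The number of assets in our lower bound depends on the spectrum, so the optimal ratio for a prescribed $M$ remains open. Another direction is to find the analogue of $\Lambda$ for coherent risk measures that are not spectral.
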